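# Minimax Sample Complexity of a Multi-Armed Bandit Governed by a Markov Chain with Few Controlled States

Claude

*Autonomous unpublished manuscript*

*Abstract*— **For an $N$-armed bandit governed by an uncontrolled Markov chain with stationary law $q$, Nazin and Miller obtained a rate of convergence proportional to $\sum_i\sqrt{q_i}$. We ask what replaces this sum when the controls also steer the chain. Consider any communicating chain with known transitions, unknown mean losses and $K$ states, of which $k$ are controlled. For large horizons we determine the minimax errors of learning an optimal rule and of estimating the optimal loss, up to a factor polynomial in $(k+1)\ln(KN)$. The answers are explicit convex programs. For two-stage chains the transitions may also be unknown. The natural guess, the largest achievable value of $\sum_i\sqrt{q_i}$, can overestimate the sample complexity by a factor $\sqrt K$, up to logarithms. The guess also fails for the time-mean loss: we construct two-stage chains whose minimax constant is $K^{2/5}$, up to logarithms, instead of $K^{1/2}$. Unless NP $\subseteq$ BPP, this constant cannot be approximated in polynomial time within $K^{1/10-\delta}$ for any $\delta>0$.**

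## I. INTRODUCTION

In many applications of controlled Markov chains, most decisions affect only the current loss, and a few also affect the future. The choice of a route, for example, determines which congestion states will be met, and a service option must then be chosen in each of them.

Nazin and Miller [1] studied the case in which no decision affects the future. Their mirror descent algorithm has excess time-mean loss at most
$$\sigma\sqrt{\frac{2N\ln N}{T}}\sum_{i=1}^K\sqrt{q_i}.\tag{1}$$
This bound assigns a difficulty to each individual chain. For controlled chains with unknown mean losses, the subject of [2], one would like to know the corresponding quantity.

The natural candidate is $\Sigma$, the maximum of $\sum_i\sqrt{q_i}$ over achievable stationary laws. It arises from the sum of square roots of visit counts in the analysis of optimistic algorithms [4]. For two-stage problems, Madhavan et al. [5] bound the error of the final rule by a parameter that is of order $N\Sigma^2$ when no causal structure is used. They prove tightness for particular transition matrices. Variance-based experimental design [6] nearly matches the lower bound of [7] as the failure probability tends to zero. At a fixed confidence level, however, it pays an extra logarithm of the number of policies, which grows with $K$.

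We determine the minimax error of the final rule for *every* chain with few controlled states, up to logarithmic factors and for large horizons. It can be polynomially smaller than $\Sigma$ suggests. The reason is that one way of steering the chain may cross the states visited by many others. Solving the bandit problems in those few states accurately helps to evaluate all the others at once. For the time-mean loss the same effect gives a polynomial improvement, and it makes the minimax constant hard to compute. A hardness result for a different quantity, the instance-dependent constant in logarithmic regret, appears in [8].

Several tools come from earlier work. Our estimator is a randomized multilevel estimator [9] and is related to precision sampling [10]. Multilevel estimation is applied to contextual decision processes with sampling oracles in [11]. The lower bounds use moment matching [12], [13]. The role of the independence number was suggested by bandits with side observations [14]. Estimation of the optimal value of a linear contextual bandit is studied in [15].

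Section II states the problem, Section III gives the results, and Section IV defines the strategies. Section V works out an example and Section VI concludes. The proofs are in the Appendix.

**Notation.** The letters $c,C$ denote positive absolute constants that may change from line to line. The terms $O(\cdot)$, $o(\cdot)$ and the constant $\kappa>0$ may depend on the chain, but not on the losses or the strategy. We write $q(B)=\sum_{i\in B}q_i$, and TV denotes total variation distance.

## II. STATEMENT OF PROBLEM

### A. Preliminaries

There are $K\ge2$ states and $N\ge2$ controls, and the initial state is fixed. At time $t$ the controller observes the state $z_t$, applies a control $u_t$, and observes the loss $\xi_t=\xi_t(z_t,u_t)$. From state $i$ under control $\ell$, the chain moves to $j$ with probability $\pi^\ell_{ij}$. These probabilities, denoted by $\Pi$, are known unless stated otherwise.

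**A1.** The arrays $\{\xi_t(i,\ell)\}_{i,\ell}$ are independent over $t$. They are also independent of the randomness in the transitions and in the controller.

**A2.** The losses are non-negative, with unknown time-invariant means $a_{i\ell}$.

**A3.** $\mathbb E\,\xi_t^2(i,\ell)\le\sigma^2$, where $\sigma$ is known.

**A4.** The chain is irreducible under uniformly random controls.

**A5.** Outside a given set of $k\ge0$ *controlled* states, $\pi^\ell_{ij}$ does not depend on $\ell$. The remaining states are called *free*.

The model of [1] is the case $k=0$. A chain is *two-stage* if it starts in a hub state $0$, leaves the hub at once under every control, and returns to it at the next step. In such a chain the hub is counted as the only controlled state.

### B. Control strategies

A *regime* $b$ is a choice of controls at the controlled states together with a recurrent class of the resulting chain. Two regimes are identified if they have the same class and the same controls on it. Let $q^b$ be the stationary law on this class, and let $\mathcal Q$ be the convex hull of all $q^b$.

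If $k\ge1$, then by A4 every such class contains a controlled state. Hence the number $M$ of regimes is at most $(N+1)^k$. Put
$$\Lambda=(k+1)\ln(KN),\qquad\text{so that }\ \ln M\le\Lambda .$$
The regimes of a two-stage chain are its $N$ hub controls.

A *rule* $d$ is a regime $b$ together with a control in each free state. Its mean loss is $A(d)=\sum_iq^b_ia_{i,d(i)}$. Let $A_b$ be the least mean loss of a rule with regime $b$. Then $A_{\min}=\min_bA_b$ is the optimal long-run mean loss [16].

After $T$ steps, a strategy may output an estimate $\hat A$ or a rule $\hat d$. Its time-mean loss is $\Phi_T=T^{-1}\sum_{t\le T}\xi_t$. With $s_T=\sigma\sqrt{N/T}$, define the normalized minimax errors
$$\mathsf V_T=\inf\sup\frac{\mathbb E|\hat A-A_{\min}|}{s_T},\quad
\mathsf E_T=\inf\sup\frac{\mathbb EA(\hat d)-A_{\min}}{s_T},\quad
\mathsf R_T=\inf\sup\frac{\mathbb E\Phi_T-A_{\min}}{s_T}.$$
The infima are over all strategies and the suprema over all losses satisfying A1–A3. The chain is fixed.

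## III. MAIN RESULTS

For $y\in\mathbb R^K$ put $\|y\|_b=\max_i\sqrt{q_i^b}\,|y_i|$. A *design* for a non-empty set $F$ of regimes is a vector $w\in\mathbb R_+^F$ such that
$$\langle q^r,y\rangle^2\le\sum_{b\in F}w_b\|y\|_b^2\qquad\text{for all }r\in F,\ y\in\mathbb R^K.\tag{2}$$
Let $\Gamma(F)^2$ be the least total weight $\sum_bw_b$ of a design, and write $\Gamma$ when $F$ contains all regimes. Taking $y=(1,\dots,1)$ shows that $\Gamma\ge1$. Define also
$$D=\max_r\min_{q\in\mathcal Q}\sum_{i:\,q^r_i>0}\frac{q_i^r}{\sqrt{q_i}},\qquad \Sigma=\max_{q\in\mathcal Q}\sum_i\sqrt{q_i}.$$

**Theorem 1.** *Let A1–A5 hold. For all $T\ge T_0(\Pi)$,*
$$c\Lambda^{-6}\,\Gamma\le\mathsf V_T\le C\Lambda^3\,\Gamma,\qquad
c\Lambda^{-6}(\Gamma+D)\le\mathsf E_T\le C\Lambda^3(\Gamma+D).$$
*The lower bounds already hold for losses with values in $\{0,\sigma\}$.*

Here $\Gamma$ is the cost of choosing the regime, and $D$ is the cost of learning the arms once it is chosen. Both are computed by convex programs of size polynomial in $K$ and $M$ (see Lemma 1).

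**Corollary 1.** *For two-stage chains, one strategy that does not know the transition probabilities attains both upper bounds of Theorem 1 on every chain, for $T\ge T_0(\Pi)$.*

*Remark 1.* If $k=0$, then $\Gamma=D=\sum_i\sqrt{q_i}$, as in (1). In general $\Gamma,D\le\Sigma$. Indeed, a maximizer $q^*=\sum_b\lambda_bq^b$ in the definition of $\Sigma$ satisfies $\sum_iq_i^r/\sqrt{q_i^*}\le\Sigma$ for all $r$. This bounds $D$. It also gives $|\langle q^r,y\rangle|\le\Sigma\max_i\sqrt{q^*_i}|y_i|$, so $w=\Sigma^2\lambda$ is a design. □

*Remark 2.* Replacing the maximum over states in $\|y\|_b^2$ by a sum gives the usual variance-based design. The maximum appears because the optimal loss in a state is a non-smooth function of its means. Its estimation errors need not average out over the states that one regime visits. They can be averaged over different regimes. □

We turn to the time-mean loss. For a two-stage chain let $S_b=\sum_i\sqrt{q_i^b}$ and
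$$W=\max_bS_b^2+\max_F\ \min_{w\text{ design for }F}\ \sum_{b\in F}\Big(w_b+S_b\sqrt{w_b+1/N}\Big).$$

**Theorem 2.** *For every two-stage chain satisfying A1–A5 and all $T\ge T_0(\Pi)$,*
$$c\Lambda^{-6}\max_F\Gamma(F)\le\mathsf R_T\le C\Lambda^2\sqrt W .$$

These bounds need not match in general. They suffice for the following result.

**Theorem 3.** *(a) For every cube $N\ge8$ there is a two-stage chain with $K=N^{5/3}+1$ and $\Sigma\ge\frac12\sqrt{K-1}$ such that, for $T\ge T_0(\Pi)$,*
$$c\Lambda^{-6}K^{2/5}\le\mathsf R_T\le C\Lambda^3K^{2/5}.$$
*(b) Let $0<\delta<1/10$. Unless NP $\subseteq$ BPP, no polynomial-time algorithm approximates $\limsup_T\mathsf R_T$ within a factor $K^{1/10-\delta}$ for all two-stage chains with rational transition probabilities.*

Under this complexity assumption, every efficiently computable analogue of (1) is therefore polynomially loose on some chains with a single controlled state.

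## IV. DEFINITION OF THE RANDOMIZED STRATEGY

From now on $\sigma=1$, which is a matter of scaling.

A *coordinate* $e$ is either a free state $i$ or a pair $(i,\ell)$ with $i$ controlled. In the first case put $v_e=\min_\ell a_{i\ell}$ and $N_e=N$. In the second put $v_e=a_{i\ell}$ and $N_e=1$. Let $x^b_e$ be the stationary frequency of $e$ under regime $b$, so that $A_b=\langle x^b,v\rangle$.

**Experiment $X(b,n)$**, for real $n>0$.

1) Use uniformly random controls until the class of $b$ is entered. Then follow regime $b$.
2) Divide the visits to each state $i$ of the class into consecutive blocks of length $\lceil nq_i^b\rceil$. In a free state, restart the mirror descent algorithm of [1] on each block.
3) Stop when every state of the class has completed five blocks. For each coordinate of $b$, output the median $\hat v_e$ of its first five block averages of the loss.

We call $n$ the nominal length of the experiment. For $f$ supported on the coordinates of $b$, put
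$$|f|_b=\sum_e|f_e|\sqrt{N_e/(Nx_e^b)}.$$

**Lemma 1.** *Let $w$ be a design for $F$. There are weights $w'\ge w$ with $\sum_bw'_b\le\sum_bw_b+k$, and vectors $f^{rb}$ supported on the coordinates of $b$ and vanishing when $w'_b=0$, such that for every $r\in F$*
$$\sum_{b\in F}f^{rb}=x^r,\qquad\sum_{b:\,w'_b>0}|f^{rb}|_b^2/w'_b\le2.\tag{3}$$
*For two-stage chains one can take $w'_b=w_b+1/N$.*

**Round of scale $n$.** Let $J=\lceil\log_2M\rceil$. For each $b$ with $w'_b>0$, start at $j=0$ and proceed as follows.

1) Run $X(b,2^jnw_b')$ and denote its output by $\hat v^{bj}$.
2) If $j<J$, draw a fair sign $\varsigma_{bj}$. If $j=J$, put $\varsigma_{bj}=1$.
3) If $\varsigma_{bj}=1$, pass to the next regime. Otherwise increase $j$ by one and return to step 1.

For each $r\in F$, the round outputs
$$\hat A_r=\sum_{(b,j)\text{ run}}2^j\varsigma_{bj}\langle f^{rb},\hat v^{bj}\rangle.\tag{4}$$

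**Strategy for Theorem 1.** Take an optimal design for the set of all regimes. Let $R$ be the least odd integer with $R\ge2\log_2M+4$, and put $n=T/\big(30R(J+1)\sum_bw'_b\big)$.

1) Draw the signs for $R$ rounds in advance, conditioned on the total nominal length being at most twice its mean. Run these rounds. Let $\tilde A_r$ be the median of the $R$ estimates of $A_r$, clipped to $[0,1]$. Output $\hat A=\min_r\tilde A_r$, and let $\hat r$ attain the minimum.
2) Let $\bar q=\sum_b\lambda_bq^b$ attain the minimum in the definition of $D$ for $r=\hat r$. Run each regime $b$ for $\lfloor\lambda_bT/2\rfloor$ steps. In each free state $i$ of the class of $\hat r$, use mirror descent on the first $\lceil T\bar q_i/4\rceil$ visits. Output regime $\hat r$, with one of those played controls, chosen uniformly, in each such state.

If step 1 takes more than $T/2$ steps, or step 2 collects too few visits, output any estimate in $[0,1]$ and any rule.

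**Strategy for Theorem 2.** Let $\delta_p=2^{-p}$, and let $P$ be the least integer with $\delta_P\le\Lambda^2\sqrt{NW/T}$. Start with the set $F_1$ of all regimes. In phase $p=1,\dots,P$:

1) Take the design for $F_p$ from the definition of $W$.
2) Run $R_p$ rounds of scale $n_p=C\Lambda^2N/\delta_p^2$, where $C$ is sufficiently large and $R_p$ is the least odd integer with $R_p\ge\log_2N+2(P-p)$.
3) Let $F_{p+1}$ consist of the regimes whose median estimate is within $2\delta_p$ of the smallest one.

Finally run $X(b,T)$ for any surviving $b$. The whole procedure is stopped at time $T$.

## V. ILLUSTRATIVE EXAMPLE

Let the free states of a two-stage chain form an $m\times m$ array, so that $K=m^2+1$, and let $N=2m$. In chain I, a hub control selects a row or a column, and the next state is uniform on it. In chain II, only rows can be selected, each by two controls.

| | $\Sigma$ | $\min_{q\in\mathcal Q}\max_r\sum_i(q_i^r)^2/q_i$ | $\Gamma^2$ | $\mathsf E_T$, up to logarithms |
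|---|---|---|---|---|
| Chain I | $(m+1)/\sqrt2$ | $(m+1)/2$ | between $m/2$ and $2m$ | $K^{1/4}$ |
| Chain II | $(m+1)/\sqrt2$ | $(m+1)/2$ | at least $m^2/2$ | $K^{1/2}$ |

The first two columns follow from symmetry and convexity.

In chain I, $w_b\equiv1$ is a design. To see this, let $\bar y$ be the mean of $y$ on row $r$. Then $\langle q^r,y\rangle^2\le\frac12y_0^2+\frac12\bar y^2$. The sum of $\|y\|_b^2$ over the columns is at least $\frac1{2m}\sum_jy_{rj}^2\ge\frac12\bar y^2$, and the sum over the rows is at least $\frac12y_0^2$. Columns $r$ are treated symmetrically. The lower bounds on $\Gamma^2$ follow by taking $y$ to be the indicator of a row. In both chains $D\le S_b\le\sqrt{m+1}$.

Thus neither $\Sigma$ nor the variance-based design distinguishes the two chains, although their sample complexities differ by a factor $\sqrt K$, up to logarithms. Taking $F$ to be the set of rows in Theorem 2 gives $\mathsf R_T\ge c\Lambda^{-6}\sqrt K$ for chain I. So on this chain, finding a good rule is polynomially easier than keeping the time-mean loss small.

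## VI. CONCLUSIONS

For chains with a polylogarithmic number of controlled states and large horizons, $\Gamma+D$ determines the minimax error of the final rule up to logarithmic factors. For the time-mean loss, one controlled state already rules out a comparably accurate efficient formula, unless NP $\subseteq$ BPP.

The powers of $\Lambda$ have not been optimized, and $T_0(\Pi)$ has not been estimated. Theorem 1 is uninformative when $k$ is comparable to $K$. That case, and matching bounds on $\mathsf R_T$ for every two-stage chain, remain open.

## APPENDIX

### A. Auxiliary facts

**F1.** On $n$ consecutive visits to a free state $i$, mirror descent satisfies $\mathbb E\sum_t(a_{iu_t}-v_i)\le\sqrt{2nN\ln N}$, conditionally on the past. This is the one-state case of (1); see [1], [3].

**F2.** Let $n_i$ be the number of visits to $i$ up to time $T$. The expected distance from $(n_i/T)_i$ to $\mathcal Q$ is $o(1)$, uniformly over strategies and losses. Indeed, the state-control frequencies satisfy the stationary balance equations up to a martingale divided by $T$ and a term $O(1/T)$. The exact solutions form a polytope whose vertices are the laws of rules [16]. Compactness gives the claim.

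**F3.** The duration of $X(b,n)$ exceeds $6n+s$ with probability $O(e^{-\kappa(n+s)})$, for all $n,s>0$. This follows from large deviation bounds for the visit counts of a finite irreducible chain. Hence the expected duration is at most $6n+O(1)$, and the expected number of visits to $i$ is at most $6nq_i^b+O(1)$.

**F4** (cf. [17]). Take $N$ disjoint groups of state-control pairs, with Bernoulli$(1/2)$ losses under $P_0$. Let $P_\ell$ lower the means in group $\ell$ by $\epsilon\le1/4$. If under $P_0$ the groups are used at most $m$ times in total in expectation, then
$$\frac1N\sum_\ell\mathrm{TV}(P_0,P_\ell)\le\epsilon\sqrt{2m/N}.$$
This follows from the chain rule, the bound $4\epsilon^2$ on the divergence of one observation, and Pinsker's inequality.

Apply F4 with group $\ell$ consisting of control $\ell$ in all states, and with $\epsilon=\frac1{10}\sqrt{N/T}$. The average distance is below $0.15$. Under $P_\ell$ we have $A_{\min}=\frac12-\epsilon$. Averaged over $\ell$, the expected frequency of control $\ell$ under $P_\ell$ is at most $1/N+0.15\le0.65$, both in the output rule and along the trajectory. Therefore, for large $T$,
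$$\mathsf V_T,\ \mathsf E_T,\ \mathsf R_T\ge c.\tag{5}$$
The same laws show that every estimator errs by at least $\epsilon/2$ with probability at least $1/4$ under one of them.

### B. Upper bounds in Theorem 1

*Proof of Lemma 1.* Equip the tuples $(y^b)_{b\in F}$ with the seminorm $(\sum_bw_b\|y^b\|_b^2)^{1/2}$. By (2), the functional $(y,\dots,y)\mapsto\langle q^r,y\rangle$ has norm at most one on the diagonal. The Hahn–Banach theorem extends it to all tuples. This gives vectors $g^{rb}$, supported on the class of $b$ and vanishing when $w_b=0$, with
$$\sum_bg^{rb}=q^r,\qquad\sum_{b:\,w_b>0}\frac1{w_b}\Big(\sum_i|g_i^{rb}|/\sqrt{q_i^b}\Big)^2\le1 .$$
Conversely, these conditions imply (2) by Cauchy–Schwarz. So $\Gamma^2$ is the value of a second-order cone program. On free coordinates put $f^{rb}=g^{rb}$.

Assign each controlled pair $e$ used by a regime of $F$ to a regime $b\in F$ that maximizes $x_e^b$. Add $1/N$ to the weight of that regime and put $f^{rb}_e=x_e^r$, with $f^{rb'}_e=0$ for the other regimes. The total added weight is at most $k$.

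If $\nu_b$ pairs are assigned to $b$, they contribute at most $\sum_{e\to b}\sqrt{x_e^r/N}$ to $|f^{rb}|_b$. The square of this sum is at most $(\nu_b/N)\sum_{e\to b}x_e^r$. Now (3) follows from $(s+t)^2/(\alpha+\beta)\le s^2/\alpha+t^2/\beta$. ▲

**Lemma 2.** *Conditionally on the past, a round of scale $n$ satisfies $\mathbb E|\hat A_r-A_r|\le\eta_n:=C\Lambda\sqrt{N/n}$ for each $r\in F$. Its expected nominal length is $(J+1)n\sum_bw_b'$.*

*Proof.* Consider one experiment $X(b,n')$. The terms $a_{iu_t}-v_i$ in F1 are non-negative. So a block average has conditional mean absolute error at most $\mu=C\sqrt{N_e\ln N/(n'x_e^b)}$. The median of five errs by more than $t$ with probability at most $10(\mu/t)^3$, so its mean square error is at most $C\mu^2$. Minkowski's inequality gives
$$\mathbb E\big[\langle f,\hat v-v\rangle^2\mid\text{past}\big]\le C\,|f|_b^2\,N\ln N/n'.\tag{6}$$

If regime $b$ stops at level $j^*$, its coefficients in (4) sum to $2^{j^*}-\sum_{j<j^*}2^j=1$. By (3),
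$$\hat A_r-A_r=\sum_{(b,j)\text{ run}}2^j\varsigma_{bj}\langle f^{rb},\hat v^{bj}-v\rangle .$$
Experiment $(b,j)$ is run with probability $2^{-j}$. For $j<J$, its sign is independent of everything up to the end of that experiment. The terms with $j<J$ are therefore martingale differences, whatever the biases of the experiments. By (6) and (3), their second moments sum to at most
$$\sum_b\sum_{j<J}4^j2^{-j}\,\frac{C|f^{rb}|_b^2N\ln N}{2^jnw'_b}\le\frac{CJN\ln N}{n}.$$
The terms with $j=J$ have total mean absolute value at most
$$C\sum_b|f^{rb}|_b\sqrt{\frac{N\ln N}{2^Jnw'_b}}\le C\sqrt{\frac{MN\ln N}{2^Jn}}\le C\sqrt{\frac{N\ln N}n}.$$
This proves the error bound. Each level has expected nominal length $nw'_b$, which gives the second claim. ▲

By Markov's inequality, applied to successive rounds, the median of $R$ rounds satisfies
$$\mathbb P(|\text{median}-A_r|>t\eta_n)\le(4/t)^{R/2}.\tag{7}$$
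For $R\ge2\log_2M+4$ and $t\ge8$, the union bound over $r$ is at most $16/t^2$. Hence $\mathbb E\max_r|\tilde A_r-A_r|\le10\eta_n$.

The event on which the signs are conditioned has probability at least $1/2$, so conditioning at most doubles this bound. On that event the nominal length is at most $T/15$. By F3, step 1 ends by time $T/2$ except with probability $o(T^{-1/2})$. Since $\sum_bw'_b\le\Gamma^2+k\le\Lambda\Gamma^2$, we obtain
$$\mathbb E\max_r|\tilde A_r-A_r|\le C\Lambda^{5/2}\,\Gamma\sqrt{N/T}.$$
This bounds $\mathsf V_T$ and, after doubling, $\mathbb E(A_{\hat r}-A_{\min})$.

Step 2 collects the required visits except with exponentially small probability. By F1, its additional error is at most
$$\sum_iq_i^{\hat r}\sqrt{8N\ln N/(T\bar q_i)}\le CD\sqrt{N\ln N/T}.$$
This bounds $\mathsf E_T$. ▲

*Proof of Corollary 1.* Spend $T/2$ steps applying the hub controls in turn, and form the empirical laws $\hat q^b$ and $\hat x^b$. Except with exponentially small probability, $0.99q_i^b\le\hat q_i^b\le1.01q_i^b$ for all $b,i$. On this event $\Gamma$ and $D$ change by constant factors only. Also F3 remains valid for blocks of length $\lceil n\hat q^b_i\rceil$.

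Run the strategy for the remaining steps with $\hat q^b$ in place of $q^b$. It now estimates $\langle\hat x^r,v\rangle$. Since $v$ has entries in $[0,1]$, Hoeffding's inequality gives $\mathbb E\max_r|\langle\hat x^r-x^r,v\rangle|\le C\sqrt{N\ln N/T}$. This term is absorbed in the bounds. ▲

### C. Two priors for one state

**Lemma 3.** *Let $L\ge1$ be an integer. For all large $n$ there are $\epsilon\le1/4$ and priors $\nu_0,\nu_1$ on the mean vectors $a\in[\frac12-\epsilon,\frac12+\epsilon]^N$ of a Bernoulli bandit with the following properties.*

*(i) The gap $g=\mathbb E_{\nu_0}\min_\ell a_\ell-\mathbb E_{\nu_1}\min_\ell a_\ell$ satisfies $g\ge c\epsilon/L$ and $g\ge cL^{-2}\sqrt{N/n}$.*

*(ii) For any randomized adaptive player making at most $n$ pulls, the two laws of the transcript are within $e\,2^{-L}$ in total variation.*

*Proof.* We use a family of priors indexed by $\lambda$ in an interval $I\subseteq[-\varrho,\varrho]$. Let $\phi(\lambda)$ be the expected minimal mean. Let $Y(\lambda)$ be the likelihood ratio of the transcript with respect to the law in which all means are $1/2$. Expectations below are under that law. In both cases considered, $Y$ is a polynomial in $\lambda$, and we shall show that
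$$\mathbb E|Y(\lambda)|\le e\quad\text{for complex }|\lambda|=2\varrho.\tag{8}$$

Let $\mathcal E$ be the error of best uniform approximation of $\phi$ on $I$ by polynomials of degree $L$. By duality [12], [13], there are two probability measures on $I$ with equal moments up to order $L$ whose integrals of $\phi$ differ by $2\mathcal E$. Mixing over them defines $\nu_0,\nu_1$, with $g=2\mathcal E$. By (8) and Cauchy's formula, the $j$-th coefficient of $Y$ has mean modulus at most $e(2\varrho)^{-j}$. The total variation distance is therefore at most $e\sum_{j>L}2^{-j}$, which is (ii).

*Case $N<6L^2$.* Take $I=[-1,1]$, $\varrho=1$ and $\epsilon=1/(4\sqrt n)$. The first arm has mean $\frac12+\lambda\epsilon$, and the others have mean $\frac12$. Each pull of the first arm multiplies $Y$ by $1\pm2\lambda\epsilon$. Hence $\mathbb E|Y|^2\le(1+16\epsilon^2)^n\le e$ for $|\lambda|=2$.

Here $\phi=\frac12+\epsilon\min(\lambda,0)$. Bernstein's theorem states that the best approximation of $|\lambda|$ on $[-1,1]$ in degree $L$ has error at least $c/L$ [18]. This gives (i).

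*Case $N\ge6L^2$.* Take $\varrho=6L^2$, $I=[0,\varrho]$, $\eta=1/(4\varrho)$ and $\epsilon^2=\eta^2N/(32n)$. Independently, each arm has mean $\frac12-\epsilon$ with probability $\lambda/N$, and mean $\frac12$ otherwise. Then $\phi=\frac12-\epsilon+\epsilon(1-\lambda/N)^N$.

Suppose a polynomial $p$ of degree $L$ approximates $(1-\lambda/N)^N$ on $I$ within $0.1$. Then $p(0)-p(1)\ge0.8-1/e>0.43$. But Markov's polynomial inequality [18] gives $|p'|\le1.1\cdot2L^2/\varrho<0.37$ on $I$. This contradiction shows $g\ge\epsilon/5$, and (i) follows.

It remains to prove (8). Let $Y_\ell$ be the likelihood ratio for lowering arm $\ell$ alone. Put $\beta=2\varrho/N$ and $\psi(y)=\sqrt{\eta^2+(y-1)^2}$. For $|\lambda|=2\varrho$,
$$|Y(\lambda)|=\prod_\ell\Big|1+\frac\lambda N(Y_\ell-1)\Big|\le\prod_\ell\big(1+\beta\psi(Y_\ell)\big).$$
A pull multiplies one $Y_\ell$ by $1\pm2\epsilon$ with equal probabilities. We have $y^2\psi''(y)\le(2+2\psi^2)\eta^2/\psi^3\le4/\eta$. By Taylor's formula, a pull increases $\psi(Y_\ell)$ by at most $32\epsilon^2/\eta$ in conditional expectation. Each factor of the last product is at least one, so its expectation is at most
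$$(1+\beta\eta)^N(1+32\beta\epsilon^2/\eta)^n\le\exp(2\beta N\eta)=e.\qquad▲$$

### D. Lower bounds in Theorem 1

**Proposition 1.** *For $T\ge T_0(\Pi)$ and every estimator, there are Bernoulli losses under which*
$$\mathbb P\Big(|\hat A-A_{\min}|\ge c\Lambda^{-6}\,\Gamma\sqrt{N/T}\Big)\ge\tfrac14 .$$
*If $\Gamma\ge C\Lambda^2$, all controlled pairs can be given the same loss law.*

*Proof.* The case $\Gamma<C\Lambda^2$ is covered by the argument for (5). Assume $\Gamma\ge C\Lambda^2$.

Let $\Gamma_0$ be defined like $\Gamma$, with (2) required only for $y$ supported on free states. For $y$ supported on controlled states we have $\langle q^r,y\rangle^2\le\sum_iq^r_iy_i^2$. So it suffices to give unit weight, for each controlled $i$, to a regime maximizing $q_i^b$. Hence $\Gamma^2\le2\Gamma_0^2+2k$, and $\Gamma_0^2\ge\Gamma^2/4$.

For a non-empty set $B$ of free states put $h(B)=\max_bq^b(B)$ and $m_b(B)=\max_{i\in B}q_i^b$. Let $\gamma=C_1\Lambda^3/\Gamma^2$ with $C_1$ large.

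*Step 1: a random set that no regime explores well.* We claim that there are $\mu>0$ and a random set $B$ such that
$$\mu<h(B)\le2\mu\ \text{ always},\qquad\mathbb E\,m_b(B)\le\gamma\mu^2\ \text{ for all }b.\tag{9}$$

Suppose not. For $1\le j\le\lceil2\log_2K\rceil$, the minimax theorem gives a probability vector $\lambda^j$ such that $\sum_b\lambda_b^jm_b(B)\ge\gamma h(B)^2/4$ whenever $2^{-j}<h(B)\le2^{1-j}$. Let $\lambda^0$ put weight $1/K$, for each state $i$, on a regime maximizing $q_i^b$. Then $\sum_b\lambda^0_bm_b(B)\ge h(B)/K^2$. Thus $w=\lambda^0+(4/\gamma)\sum_{j\ge1}\lambda^j$ satisfies
$$\sum_bw_bm_b(B)\ge\max\{h(B)^2,\ h(B)/K^2\}\quad\text{for every }B.$$

Let $y$ be supported on free states, with $\sum_bw_b\|y\|_b^2=1$. Its level sets $B_t=\{i:|y_i|>t\}$ satisfy $t^2\sum_bw_bm_b(B_t)\le1$. Hence
$$|\langle q^r,y\rangle|\le\int_0^\infty\min\{1,\ 1/t,\ K^2/t^2\}\,dt=2+2\ln K .$$
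It follows that $\Gamma_0^2\le C\Lambda^2(1+\Lambda/\gamma)<\Gamma^2/4$, a contradiction. This proves (9).

Put $\theta=c_1\Lambda^{-4}$ with $c_1$ small. Call a free state $i$ *heavy* if $h(\{i\})\ge\theta\mu$.

*Step 2: $B$ contains a heavy state with probability at least $1/2$.* Condition on this event and select a heavy state $I\in B$. Then $\mathbb E\,q_I\le2\gamma\mu^2$ for all $q\in\mathcal Q$.

Let all means be $1/2$. By F2, for large $T$ some heavy state $i$ has at most $m=3\gamma\mu^2T$ expected visits. By F4, one of its arms can be lowered by $\epsilon=\frac1{10}\sqrt{N/m}$ while the law of the transcript changes by at most $0.15$. This lowers $A_{\min}$ by at least
$$\theta\mu\epsilon\ge c\Lambda^{-11/2}\,\Gamma\sqrt{N/T}.$$
The proposition follows in this case.

*Step 3: the remaining case.* Condition on $B$ containing no heavy state, and put $\tau=\min\{2\gamma\mu^2,\theta\mu\}$. Now $m_b(B)\le\theta\mu$ always, and $\mathbb E\,m_b(B)\le\tau$.

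Draw $s=\lceil2\Lambda\theta\mu/\tau\rceil$ independent copies of $B$. By Chernoff's bound, $\sum_jm_b(B_j)>3s\tau$ has probability at most $e^{-s\tau/(\theta\mu)}<1/M$. So we can fix sets $B_1,\dots,B_s$ such that, for all $b$,
$$\sum_jm_b(B_j)\le3s\tau\le9\Lambda\theta\mu.\tag{10}$$
Their union $V$ satisfies
$$\sum_{i\in V}(q_i^b)^2\le\sum_jm_b(B_j)\,q^b(B_j)\le18\Lambda\theta\mu^2.\tag{11}$$

Apply Lemma 3 with $L=\lceil\log_2(30K)\rceil$ and $n=\lceil100\tau T\rceil$. Let $v_0=\mathbb E_{\nu_0}\min_\ell a_\ell$. Under the prior $P_0$, the mean vectors of the states in $V$ are independent with law $\nu_0$, and all other means equal $v_0$. The prior $P_j$ uses $\nu_1$ instead on $B_j$.

*The values are separated.* Under $P_0$, every $A_b$ has expectation $v_0$. Under $P_j$, some $A_r$ has expectation at most $v_0-g\mu$. By (11) and Hoeffding's inequality, under each prior
$$\mathbb P\big(|A_b-\mathbb EA_b|\ge g\mu/4\big)\le2\exp\Big(-\frac{g^2}{576\,\epsilon^2\Lambda\theta}\Big)\le\frac1{100M}.$$
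The last inequality uses $g/\epsilon\ge c/\Lambda$ and the choice of $\theta$. So with probability at least $0.99$, we have $A_{\min}\ge v_0-g\mu/4$ under $P_0$ and $A_{\min}\le v_0-3g\mu/4$ under $P_j$.

*The transcripts are close.* The function $q\mapsto s^{-1}\sum_j\max_{i\in B_j}q_i$ is convex and Lipschitz. By (10) it is at most $3\tau$ on $\mathcal Q$. By F2 and Markov's inequality, for large $T$ some $j$ satisfies
$$P_0\big(\max_{i\in B_j}n_i>n\big)\le0.04 .$$
Stop the process just before any state of $B_j$ is played for the $(n+1)$-th time. Replace $\nu_0$ by $\nu_1$ on $B_j$, one state at a time. At each replacement, the rest of the system acts as a randomized player making at most $n$ pulls in that state. By Lemma 3, the law of the stopped transcript changes by at most $1/(10K)$. Hence the full transcripts under $P_0$ and $P_j$ are within $0.14$.

Under one of these two priors, the estimator therefore errs by at least $g\mu/4$ with probability at least $(1-0.14-0.02)/2>1/4$. The same holds for some fixed mean matrix. Finally,
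$$g\mu\ge c\Lambda^{-2}\sqrt{N/(\gamma T)}\ge c\Lambda^{-7/2}\,\Gamma\sqrt{N/T}.\qquad▲$$

Proposition 1 gives the lower bound on $\mathsf V_T$. We now bound $\mathsf E_T$.

*The term $\Gamma$.* Given a strategy that outputs $\hat d$, with regime $b$, follow $\hat d$ for $T$ more steps. Average the first $\lceil Tq_i^b/2\rceil$ losses in each state of its class, and weight these averages by $q_i^b$. The result estimates $A(\hat d)$ with variance at most $2/T$. The visits are collected in time except with exponentially small probability. We obtain an estimator of $A_{\min}$ with horizon $2T$, so $\mathsf E_T+C\ge c\Lambda^{-6}\Gamma$. By (5), the additive constant can be absorbed.

*The term $D$.* By (5) we may assume $D\ge256k$. Let $r$ and $q^*$ attain the maximum and the minimum in the definition of $D$. On the class of $r$ put $p_i=q_i^r/\sqrt{q_i^*}$, so that $\sum_ip_i=D$. Optimality of $q^*$ gives
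$$\sum_ip_i\,q_i/q_i^*\le D\quad\text{for all }q\in\mathcal Q.\tag{12}$$
Taking $q=q^r$ gives $\sum_ip_i^2\le D$. So the controlled states contribute at most $\sqrt{kD}\le D/16$ to $\sum_ip_i$.

Give mean $1$ to every controlled pair not used by $r$ on its class, and mean $1/2$ to all other pairs. In each free state $i$ of the class, lower an independent uniformly chosen arm $\ell_i$ by $\epsilon_i=\frac18\sqrt{N/(2m_i)}$, where $m_i=\lceil8Tq_i^*\rceil$.

Every other regime uses a pair of mean $1$ with positive frequency. For large $T$, its excess loss is therefore bounded away from zero. Consequently
$$A(\hat d)-A_{\min}\ge\sum_{i}q_i^r\epsilon_i\mathbf 1\{\hat d(i)\ne\ell_i\},$$
where the sum is over the free states of the class.

Apply F4 to the process stopped before the $(m_i+1)$-th play in state $i$. This gives
$$\mathbb P(\hat d(i)=\ell_i)\le\frac1N+\frac18+\frac{\mathbb En_i}{m_i}.$$
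By (12) and F2, $\sum_ip_i\mathbb En_i/m_i\le D/8+o(1)$. Hence
$$\sum_ip_i\,\mathbb P(\hat d(i)\ne\ell_i)\ge\tfrac38\cdot\tfrac{15}{16}D-\tfrac18D-o(1)\ge D/5 .$$
Since $q_i^r\epsilon_i\ge cp_i\sqrt{N/T}$, we get $\mathsf E_T\ge cD$. This completes the proof of Theorem 1. ▲

### E. Proof of Theorem 2

Divide time into cycles of two steps, each starting at the hub. Up to $O(1)$, the quantity $T(\mathbb E\Phi_T-A_{\min})$ is the expectation of two non-negative sums:

- the *regime loss*, equal to $2(A_b-A_{\min})$ for each cycle with hub control $b$;
- the *arm loss*, equal to $a_{iu_t}-v_i$ for each visit to a free state $i$.

*Upper bound.* Choose the constant in $n_p$ so that $16\eta_{n_p}\le\delta_p$. Say that phase $p$ fails if one of its median estimates errs by more than $\delta_p$. By (7), this has conditional probability at most $N2^{-R_p}\le(\delta_P/\delta_p)^2$.

If no earlier phase has failed, $F_p$ contains an optimal regime, and all its members are within $8\delta_p$ of optimal. The expected regime loss after the first failure is thus at most
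$$\sum_p8\delta_pT(\delta_P/\delta_p)^2\le16T\delta_P .$$
By Lemma 2 and F3, the expected regime loss of phase $p$ with no earlier failure is at most $CR_p\Lambda^3NW/\delta_p+O(R_p)$.

By F1 and F3, the expected arm loss of $X(b,n)$ is at most $CS_b\sqrt{nN\ln N}+O(1)$. So the expected arm loss of phase $p$ is at most
$$CR_p\sum_b\sum_j2^{-j}S_b\sqrt{2^jn_pw_b'N\ln N}+O(R_p)\le CR_p\Lambda^{3/2}NW/\delta_p+O(R_p).$$

The final experiment adds arm loss at most $C\sqrt{WNT\ln N}+O(1)$. If no phase failed, it adds regime loss at most $4T\delta_P$. Since $\sum_pR_p/\delta_p\le C\Lambda/\delta_P$, the total is at most
$$C\Lambda^4NW/\delta_P+CT\delta_P+C\sqrt{WNT\ln N}+O(\ln^2T)\le C\Lambda^2\sqrt{WNT}$$
for large $T$.

*Lower bound.* Fix $F$. By (5) we may assume $\Gamma(F)\ge C\Lambda^2$. Form a chain $\Pi_F$ by keeping only the states reachable with hub controls in $F$, and letting the other hub controls copy a transition row from $F$. Its parameter $\Gamma$ equals $\Gamma(F)$.

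Take any Bernoulli losses on $\Pi_F$ with a common law at the hub. Extend them to $\Pi$ by giving constant loss $3$ to hub controls outside $F$, and constant loss $1$ to the deleted states. The optimal value is unchanged, and A3 holds with $\sigma=3$.

Consider a strategy for $\Pi$ with $\sigma=3$ and worst-case excess loss $\rho_T$. By the upper bound we may assume $\rho_T=O(T^{-1/2})$. Regimes outside $F$ are at least $1/2$ worse than optimal, so the strategy uses them in $O(\sqrt T)$ cycles on average.

Each such cycle can be simulated in $\Pi_F$ in $O(1)$ expected steps. Draw its next state artificially. If that state was not deleted, wait for it to occur, cycling through the hub controls, and play the requested arm there. The simulation thus ends within $2T$ steps with probability $1-o(1)$.

Moreover, $\Phi_T-A_{\min}$ is the sum of a non-negative term, a bounded-increment martingale divided by $T$, and $O(1/T)$. So $\mathbb E|\Phi_T-A_{\min}|\le\rho_T+C/\sqrt T$. Using $\Phi_T$ as the estimator in Proposition 1 for $\Pi_F$ gives $\mathsf R_T+C\ge c\Lambda^{-6}\Gamma(F)$. Again (5) absorbs the constant. ▲

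### F. Proof of Theorem 3

Let $N\ge8$ be a cube and $m=N^{2/3}$. Let $G$ be a graph on the $N$ controls, with independence number $\alpha$. The free states are the pairs $(r,j)$, where $r$ is a control and $1\le j\le m$. Those with a given $r$ form row $r$.

For each ordered pair $(r,b)$ of adjacent vertices, draw an independent uniform color $\chi(r,b)\in\{1,\dots,m\}$. Put
$$\mathcal L_b=\{(r,\chi(r,b)):\ r\text{ adjacent to }b\}.$$
Hub control $b$ leads to each state of $\mathcal L_b$ with probability $m^{-2}$. These probabilities total at most $1/2$, and the rest is spread uniformly on row $b$. Thus
$$q_i^b\in\Big[\frac1{4m},\frac1{2m}\Big]\text{ on row }b,\qquad q_i^b=\frac1{2m^2}\text{ on }\mathcal L_b,\qquad S_b\le3\sqrt m .$$
The uniform mixture of regimes gives $\Sigma\ge\frac12\sqrt{K-1}$.

**Lemma 4.** *With probability at least $11/12$, every non-empty $F$ has a subset $H$ such that $|H|\le C\alpha m\ln^2N$ and $\bigcup_{b\in H}\mathcal L_b$ contains the row of every $r\in F\setminus H$.*

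*Proof.* Let $f=|F|\ge f_0:=288\,\alpha m\ln N$. At most $\alpha(f/(4\alpha)+1)\le f/2$ vertices of $F$ have fewer than $f/(4\alpha)$ neighbors in $F$. Otherwise a greedy choice among them would give an independent set larger than $\alpha$.

Call one of the other vertices $r$ *good* if every color equals $\chi(r,b)$ for at least $f/(8\alpha m)$ neighbors $b\in F$. By Chernoff's bound, it fails to be good with probability at most $m\,e^{-f/(32\alpha m)}\le N^{-8}$, independently over $r$. So fewer than $f/4$ vertices are good with probability at most $2^fN^{-2f}$. The union bound over all such $F$ is at most $\sum_{f\ge2}(2/N)^f\le1/12$.

Assume that this exceptional event does not occur. Take a uniform sample of $\lceil16\alpha m\ln N\rceil$ vertices of $F$, with replacement. The sets $\mathcal L_b$ of the sampled vertices miss a given state in a good row with probability at most $N^{-2}$. There are fewer than $N^2$ such states, so some sample covers all good rows.

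Add that sample to $H$, remove the good vertices from $F$, and repeat. After at most $C\ln N$ repetitions, fewer than $f_0$ vertices remain. Add these to $H$ too. ▲

*Upper bound.* Assume the conclusion of Lemma 4 and fix $F$. For $r\in F$, split $\langle q^r,y\rangle$ into its parts on the hub, on row $r$, and on $\mathcal L_r$.

The square of the hub part is at most $\|y\|_b^2$ for every $b$. The square of the row part is at most $\frac1{4m}\sum_jy_{rj}^2$.

- If $r\in H$, this is at most $m\|y\|_r^2$.
- If $r\notin H$, each state of the row lies in some $\mathcal L_b$ with $b\in H$, and then $y_{rj}^2\le2m^2\|y\|_b^2$. Different states of the row use different $b$.

So the squares of both parts are at most $m\sum_{b\in H}\|y\|_b^2$.

For the third part, cover $\bigcup_{r\in F}\mathcal L_r$ greedily by the sets $\mathcal L_b$, $b\in F$, always taking a set with the most uncovered states. Let $t_b$ be the number of states first covered by $b$. Then $t_b\le N$ and $\sum_bt_b\le Nm$. Put $\zeta^2=\sum_b(t_b/m)^2\|y\|_b^2$.

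A state $i$ first covered by $b$ satisfies $|y_i|\le\sqrt2\,m^2\zeta/t_b$. As in the analysis of greedy covering [19], the $j$-th last state of $\mathcal L_r$ to be covered has $t_b\ge j$. The third part is therefore at most $\zeta\sum_{j\le N}1/j\le\zeta(1+\ln N)$ in absolute value.

It follows that
$$w_b=6m\,\mathbf 1\{b\in H\}+3(1+\ln N)^2(t_b/m)^2$$
is a design for $F$. We have
$$\sum_b(t_b/m)^2\le N^2/m=m^2,\qquad\sum_bS_bt_b/m\le3\sqrt m\,N=3m^2,\qquad\sum_bS_b/\sqrt N\le3m^2 .$$
The regimes in $H$ contribute at most $Cm|H|$ more. Hence $W\le C\alpha m^2\ln^2N$.

*Lower bound.* Let $F$ be an independent set, or any set of size $\lfloor m/2\rfloor$. For each $r\in F$, at least $m/2$ states of row $r$ lie outside all $\mathcal L_b$ with $b\in F$. Taking $y$ in (2) to be the indicator of these states gives $1/64\le w_r/(2m)$. Thus $\Gamma(F)^2\ge|F|m/32$.

Theorem 2 now yields, for large $T$,
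$$c\Lambda^{-6}\sqrt{m\max\{\alpha,m\}}\le\mathsf R_T\le C\Lambda^3m\sqrt\alpha.\tag{13}$$

For (a), take $G$ complete. Then $\alpha=1$ and $m=(K-1)^{2/5}$.

For (b), pad any graph to a cube number of vertices by adding vertices adjacent to all others. This preserves $\alpha$. Construct the chain above in randomized polynomial time. With probability at least $11/12$, (13) holds. An approximation of $\limsup_T\mathsf R_T$ within $K^{1/10-\delta}$ then determines $\alpha$ within a factor
$$C\Lambda^{18}\,m\,K^{1/5-2\delta}\le N^{1-\delta}$$
for large $N$. Approximating the independence number within $N^{1-\delta}$ is NP-hard for every $\delta>0$ [20]. Hence NP $\subseteq$ BPP. ▲
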